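\documentclass[12pt]{amsart}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[letterpaper, margin=2.5cm]{geometry}

\newcommand{\E}{\mathbf{E}}
\DeclareMathOperator{\vol}{vol}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\title[Exact Nearest Neighbors from Short Friend Lists]{Exact Nearest Neighbors from Short Friend Lists Via the Friend-of-a-Friend Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let each of $n$ points rank the others by similarity, and let the rankings be accessible only through comparisons. In a friend-of-a-friend algorithm, each point improves a short list of friends by reading the lists of those friends. Baron and Darling gave an $O(\log n)$ bound on the number of rounds in which one such algorithm, using distances, finds a constant fraction of the near neighbors in a Poisson process on a torus. We obtain exact neighbors in $O(\log n)$ rounds from comparisons alone, both for that process and for every ranking system of bounded disorder. Started from a random ring, nearest neighbor descent with its usual update succeeds with lists of length $O(\log n)$, and this order is sharp. When introductions are restricted by random labels, lists of length $O(\log\log n)$ suffice for all but a vanishing fraction of the points. When list lengths may vary, the exact graph is found with $O(n\log n)$ expected comparisons, which is optimal.
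\end{abstract}

\maketitle

{\small \textbf{MSC class: } Primary: 68W20; Secondary: 60K35, 90C35}

\vspace{.3in}
\begin{center}
\emph{A man, Sir, should keep his friendship in constant repair.}
\end{center}
\hspace{3.4in} --- Samuel Johnson
\vspace{.2in}

\section{Nearest Neighbors from Comparisons}

\subsection{Motivation}
Many methods of clustering and dimension reduction, among them UMAP \cite{mci}, begin by joining each of $n$ data points to its few nearest neighbors. A popular way to avoid the quadratic cost of this step is local search: every point holds a list of $K$ provisional neighbors, and looks for better ones on the lists of those points. A round of this search costs about $nK^2$ comparisons. We ask how small $K$ and the number of rounds can be, if the true neighbors are to be found.

\subsection{Metric and ranking approaches}
For metric spaces of bounded expansion, Karger and Ruhl \cite{kar} built a search structure, the \emph{metric skip list}, on a random ordering of the points. Ding, Garg, Gu, and Sun \cite{din} construct it, and with it the nearest neighbor graph, in $O(n\log n)$ expected work. These algorithms do arithmetic with distances.

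When only comparisons are available, the usual hypothesis is the bounded \emph{disorder} of Goyal, Lifshits, and Sch\"utze \cite{goy}. For disorder $D$, Lifshits and Zhang \cite{lif} build a search structure with $O(D^7n\log^2n)$ comparisons. Tschopp and Diggavi \cite{tsc} use random samples to reduce the power of $D$, but retain the factor $\log^2 n$. All these structures store information about many scales at once.

\subsection{$K$-nearest neighbor descent}
The \textbf{$K$-nearest neighbor descent} (NND) of Dong, Charikar, and Li \cite{don} stores only the current lists. It rests on the \textbf{friend-of-a-friend principle} (FOF), that second neighbors are good candidates for neighbors.

Baron and Darling \cite{bar} studied a substitute for NND, the \emph{second neighbor range query} (2NRQ), which joins second neighbors lying within a prescribed, shrinking distance. Their main theorem \cite[Section 6]{bar} concerns a homogeneous Poisson process on the $d$-dimensional $\ell_\infty$ torus. It states that, with mean degree $K>2^d$, a constant fraction of the near neighbors is found in $O(\log n)$ rounds and $O(nK^2\log n)$ work.\footnote{We compare with this theorem as stated, and do not use it. Its induction treats different edges as independent in every round, and its sampling property cannot hold exactly if read as independent thinning. A vertex would then be isolated with probability $e^{-K}$ in every round. But isolated vertices stay isolated, and the ends of an isolated edge become isolated, so after one round the probability is at least $e^{-K}+Ke^{-2K}$.} The algorithm must know the distances and the volumes of intersections of balls. They left the analysis of ranking-based descent open, asked whether bounded disorder could guarantee $O(n\log n)$ work, and conjectured that NND takes at most $\lceil 2\log_K n\rceil$ rounds when it works.

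\subsection{Outline of the paper}
Section \ref{s:frame} defines a condition on rankings, called \emph{tameness}. It covers bounded disorder, bounded expansion, and the Poisson process above (Section \ref{s:examples}). We then analyze three algorithms which use only comparisons; see Table \ref{t:summary}.

The first is NND with its usual update, started from a random ring. It finds exact neighbors within $\log_2 n$ rounds if $K\ge C\log n$, and fails if $K\le c\log n$ (Section \ref{s:ring}).

The second, \emph{label range descent}, applies the range query of 2NRQ to random labels instead of distances. Our main result, Theorem \ref{t:label}, shows that it needs only $K=O(\log\log n)$ friends per point. With $K$ of order $(\log\log n)^3$ or more, it can be run in $O(\log_K n)$ rounds (Section \ref{s:label}).

The third, \emph{staged descent}, lets list lengths vary. It finds the exact graph with the optimal $O(n\log n)$ work, which saves a factor $\log n$ over the bounds of \cite{lif,tsc} (Section \ref{s:staged}). Section \ref{s:torus} states the consequences for the torus.

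\begin{table}[ht]
\caption{\textit{Finding a fixed number of neighbors, in fixed dimension or with fixed disorder. Each algorithm takes $O(\log n)$ rounds.}}
\label{t:summary}
\centering
{\small
\begin{tabular}{|l|c|c|l|}
\hline
Algorithm & Friends per point & Work & Outcome \\ \hline
2NRQ \cite{bar}, torus only & $O(1)$ on average & $O(n\log n)$ & constant fraction \\ \hline
Ring NND & $\Theta(\log n)$ & $O(n\log^3n)$ & exact, all points \\ \hline
Label range descent & $O(\log\log n)$ & $O(n\log n\,(\log\log n)^2)$ & exact, almost all points \\ \hline
Staged descent & $O(1)$ on average & $O(n\log n)$ & exact, all points \\ \hline
\end{tabular}}
\end{table}

\section{Friend Lists and Tame Ranking Systems}\label{s:frame}

\subsection{Ranks, friends, and work}
We follow the terminology of \cite{bar}. A \emph{ranking system} on a set $S$ of $n\ge2$ points assigns to each $x\in S$ a bijection $r_x:S\to\{0,\dots,n-1\}$ with $r_x(x)=0$. The point $x$ \emph{prefers} $y$ to $z$ if $r_x(y)<r_x(z)$. A \emph{comparison} asks whether this is so, and the \emph{work} of an algorithm is the number of comparisons it makes. Selecting a point's $K$ favorites among $N$ candidates takes $O(N)$ work \cite{blu}.

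For a positive integer $m$, the \emph{rank ball}
\[
B_x(m):=\{y\in S: r_x(y)<m\}
\]
has $\min\{m,n\}$ elements, including $x$. During an algorithm, $x$ has a list $F(x)$ of \textbf{friends}, and is a \textbf{cofriend} of each of them. Call $x$ \textbf{$k$-correct} if $B_x(k)\setminus\{x\}\subseteq F(x)$. In that case its true $k-1$ nearest neighbors can be read off its list.

\subsection{Tame points}
\begin{defn}
Let $D\ge2$ and $k\ge1$ be integers. A point $x$ is \emph{$(D,k)$-tame} if
\begin{equation}\label{e:tame}
B_x(m)\subseteq B_u(Dm)\qquad\text{for every integer $m\ge k$ and every $u\in B_x(m)$.}
\end{equation}
A ranking system is $(D,k)$-tame if all its points are.
\end{defn}

This is a local form of the disorder inequality of \cite{goy}, with no demand on small ranks. It remains true when $D$ or $k$ is increased. Write $u\sim_m v$ if $v\in B_u(m)$ or $u\in B_v(m)$.

\begin{lem}[Short chains]\label{l:chain}
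In a $(D,k)$-tame system, let $m\ge k$. If $u\sim_m v$, then $v\in B_u(Dm)$. If $u$ and $v$ are joined by at most four steps of $\sim_m$, then $v\in B_u(D^4m)$.
\end{lem}

\begin{proof}
For the first claim, if $u\in B_v(m)$, apply \eqref{e:tame} at $v$; the other case is trivial. Hence $u\sim_m w\sim_m v$ implies $u,v\in B_w(Dm)$, and \eqref{e:tame} at $w$ gives $v\in B_u(D^2m)$. A chain of four steps of $\sim_m$ is therefore a chain of two steps of $\sim_{D^2m}$, and we apply the same argument again.
\end{proof}

\subsection{Tail bounds}
Logarithms are natural unless a base is shown. For a binomial or hypergeometric variable $X$ we use the Chernoff bounds \cite[Theorems 2.1 and 2.10]{jan}:
\begin{equation}\label{e:chernoff}
\Pr[X\ge2\mu]\le e^{-\mu/3}\ \text{ if }\E X\le\mu;\qquad
\Pr[X\le\mu/2]\le e^{-\mu/8}\ \text{ if }\E X\ge\mu.
\end{equation}

\section{Examples}\label{s:examples}

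\subsection{Bounded disorder}
A system has disorder at most $D_0\ge1$ if
\[
r_u(v)\le D_0\,(r_x(u)+r_x(v))\qquad\text{for all }x,u,v.
\]
For $u,v\in B_x(m)$ the right side is less than $2D_0m$. The system is therefore $(\lceil2D_0\rceil,1)$-tame. It need not come from a metric.

\subsection{Bounded expansion}
Let the rankings come from a metric on $S$, with no ties among the distances from any one point. Suppose, as in \cite{kar}, that doubling the radius of a ball with at least $k$ points multiplies its cardinality by at most $c$. For $k\le m\le n$, the set $B_x(m)$ is a closed metric ball, say of radius $\delta$. If $u,v$ lie in it, every point which $u$ ranks no worse than $v$ is within $3\delta$ of $x$. There are at most $c^2m$ such points. So the system is $(D,k)$-tame for every integer $D\ge\max\{2,c^2\}$.

\subsection{Random points on the torus}
Give the torus $[-1,1]^d$, with opposite faces identified, the $\ell_\infty$ metric. A ball of radius $\delta\le1$ occupies a fraction $\delta^d$ of its volume. A homogeneous Poisson process, conditioned to have $n$ points, consists of $n$ independent uniform points.

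\begin{lem}\label{l:torus}
Among $n$ independent uniform points on the torus, any given point is $(5\cdot2^d,k)$-tame with probability at least $1-Ce^{-k/4}$, where $C$ is an absolute constant.
\end{lem}

\begin{proof}
Call the point $x$, put $D=5\cdot2^d$, and fix $m\ge k$. If $2m>n-1$, then $B_u(Dm)=S$ for all $u$. Otherwise let $\delta^d=2m/(n-1)$. By \eqref{e:chernoff}, the $\delta$-ball about $x$ contains $B_x(m)$, except with probability $e^{-m/4}$.

The expected number of points $u$ in this ball, including $x$, is $2m+1$. Given the positions of $x$ and $u$, the number of further points within $2\delta$ of $u$ is binomial with mean at most $2^{d+1}m$. It is less than $2^{d+2}m$, except with probability $e^{-m}$. In that case the $2\delta$-ball about $u$ holds at most $Dm$ points, so they all belong to $B_u(Dm)$; and it contains the $\delta$-ball about $x$. Thus \eqref{e:tame} fails for this $m$ with probability at most $e^{-m/4}+(2m+1)e^{-m}$. Sum over $m\ge k$.
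\end{proof}

In Sections \ref{s:ring}--\ref{s:staged} the ranking system is fixed, and the probabilities of success refer to the random choices of the algorithm.

\section{Nearest Neighbor Descent on a Random Ring}\label{s:ring}

\subsection{Initialization and update}
Let $K$ be even, with $2\le K<n$. Seat the points around a ring in uniformly random order. The initial friends of a point are the $K/2$ points on each side of it. Each initial list is still a uniformly random $K$-subset of the other points, but the lists are now dependent.

In each round all points simultaneously replace their lists by their $K$ favorite \emph{candidates}. We assume two things about the candidates of $u$.
\begin{enumerate}
\item[(a)] They include all friends, and all friends of friends, other than $u$ itself.
\item[(b)] They lie within two steps of $u$ in the undirected friend graph.
\end{enumerate}
This covers the basic update of \cite{don}, the batch update of \cite{bar2}, and the update which uses just the candidates in (a). The last two cost $O(nK^2)$ work per round. Call any such algorithm \textbf{ring NND}.

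\subsection{Ring NND succeeds with logarithmic lists}
\begin{thm}[Ring NND]\label{t:ring}
Let $x$ be $(D,k)$-tame, and let $K\ge42Dk$. With probability at least $1-n^2e^{-k}$, the point $x$ is $k$-correct after $\lfloor\log_2n\rfloor$ rounds of ring NND.
\end{thm}

\textbf{Remark: } If the system is $(D,k)$-tame and $k\ge4\log n$, then with probability at least $1-1/n$ all points are $k$-correct. The use of a random ordering comes from \cite{kar}. In the proof, the rank balls about $x$ form nested random subsets of the ring, like the levels of a skip graph \cite{asp}.

\begin{proof}
Let $T$ be the largest integer with $2Dk2^T\le n$, so that $1\le T\le\log_2n$. For $0\le t\le T$ put
\[
m_t:=k2^{T-t},\qquad B_t:=B_x(m_t),\qquad\text{and put}\qquad g:=\frac{n}{k2^T}\in[2D,4D).
\]

\emph{Points of $B_t$ accept one another in round $t$.}
By (b) and induction, the candidates of $u$ in round $t$ sit within $K2^{t-1}$ seats of $u$. The number of points of $B_u(Dm_t)\setminus\{u\}$ in those seats is hypergeometric, with mean at most $K2^tDm_t/n\le K/2$. There are at most $n$ pairs $(t,u)$ with $1\le t\le T$ and $u\in B_t$. Except with probability $ne^{-K/6}$, this number is less than $K$ for all of them. Since $B_t\subseteq B_u(Dm_t)$, we then have:
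\begin{equation}\label{e:accept}
\text{if $u,v\in B_t$ and $v$ is a candidate of $u$ in round $t$, then $u$ selects $v$.}
\end{equation}

\emph{Bisecting the ring.}
Fix $y\in B_T\setminus\{x\}$, and number the seats $0,\dots,n-1$ starting from $x$. The interval from $0$ to the seat of $y$ is the only interval of level $T$. An interval $[a,b]$ of level $t\ge1$ will have both ends occupied by points of $B_t$. Let $c=\lceil(a+b)/2\rceil$, and let $c+\zeta$ be the first seat at or after $c$ occupied by a point of $B_{t-1}$. Then $c+\zeta\le b$. Declare $[a,c+\zeta]$ and $[c+\zeta,b]$ to be intervals of level $t-1$, allowing length zero.

Suppose that \eqref{e:accept} holds and that all intervals of level $0$ have length at most $K/2$. We claim that, for every interval of level $t$ and positive length, its right occupant is a friend of its left occupant after round $t$. For $t=0$ this is the initialization. For $t\ge1$, the claim for the two parts makes the right occupant a friend, or a friend of a friend, of the left one, and \eqref{e:accept} applies. Thus $y\in F(x)$ after round $T$. It is never discarded, because $r_x(y)<K$.

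\emph{Lengths at level $0$.}
Fix one of the $2^T$ sequences of left and right choices. Let $\ell_t$ be the length of its interval of level $t$, and $\zeta_t$ the offset used to split that interval. Then $\ell_{t-1}\le\ell_t/2+1/2+\zeta_t$. With $Z_t:=\zeta_tm_t/n$, this gives
\begin{equation}\label{e:length}
\ell_0\le n2^{-T}+1+\sum_{t=1}^T2^{1-t}\zeta_t=gk+1+2g\sum_{t=1}^TZ_t.
\end{equation}
The seats of the points of $B_t$ determine the interval of level $t$, and also $Z_T,\dots,Z_{t+1}$. Given those seats, the $m_t$ points of $B_{t-1}\setminus B_t$ are placed uniformly in the remaining ones. The event $\zeta_t\ge j$ is either impossible, or requires them to avoid $j$ specified free seats. Its conditional probability is at most $e^{-jm_t/n}$. Hence $Z_t$ is conditionally dominated by an exponential variable of mean $1$, and $e^{Z_t/2}$ has conditional mean at most $2$. By Markov's inequality,
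\[
\Pr\Big[\sum_tZ_t>2k\Big]\le2^Te^{-k}.
\]
Outside this event, \eqref{e:length} gives $\ell_0\le5gk+1\le21Dk\le K/2$. Summing over $y$ and over the sequences of choices, the total failure probability is at most
\[
k4^Te^{-k}+ne^{-K/6}\le n^2e^{-k}.\qedhere
\]
\end{proof}

\subsection{Ring NND fails with shorter lists}
\begin{prop}\label{p:ringfail}
Fix $D$, let $n$ be large, and consider any $(D,k)$-tame system with $k\le n/(2D^5)$. Suppose $K\le(\log n)/(48\log D)$. For any distinct $x,y$, the probability that $y$ is ever a friend of $x$ under ring NND is $O(n^{-1/3})$.
\end{prop}

\begin{proof}
Let $m=\lfloor(n-1)/D^5\rfloor\ge k$. Choose $z,z'$ with $r_z(z')=n-1$, and put $A=B_z(m)$ and $A'=B_{z'}(m)$. If $u\in A$ and $u'\in A'$ satisfied $u\sim_{Dm}u'$, Lemma \ref{l:chain} would give $r_z(z')<D^5m\le n-1$. So for $u\in A$ the ball $B_u(Dm)$ misses $A'$, while it contains $A$. Each point of $A$ therefore prefers all of $A$ to all of $A'$, and likewise with $A$ and $A'$ exchanged.

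Call a block of $4K$ consecutive seats a \emph{cut} if its first half is filled from $A$ and its second half from $A'$. In round $1$ the candidates of a point are exactly the $K$ points on each side of it. A point with a candidate across the midline of a cut prefers the $K$ candidates on its other side. So after round $1$ no friendship crosses that midline. If both arcs between $x$ and $y$ contain cuts, then $x$ and $y$ lie in different components of the friend graph. By (b), components never merge.

With probability $1-O(n^{-1/3})$, both arcs have more than $n^{2/3}$ interior seats. In each, expose $\lfloor n^{2/3}/(4K)\rfloor$ disjoint blocks, seat by seat. Each seat is filled from the required set with conditional probability at least $1/(2D^5)\ge D^{-6}$. So each block is a cut with conditional probability at least $D^{-24K}\ge n^{-1/2}$. An arc has no cut with probability at most $\exp(-n^{-1/2}\lfloor n^{2/3}/(4K)\rfloor)=o(n^{-1/3})$.
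\end{proof}

\section{Second Neighbor Range Query on Random Labels}\label{s:label}

\subsection{Label range descent}
The ring needs long lists because two local accidents disconnect it. In two or more dimensions, a chain of introductions can go around an accident. We therefore seat the points at random in a cube. We also limit how far apart two friends may sit, which keeps the competition for places on a list under control while the detour is made.

Fix an integer $q\ge2$ and a list length $K<n$. Give the points independent uniform \textbf{labels} $\xi_u\in[0,1)^q$. Let $T$ be the least integer with
\begin{equation}\label{e:T}
2\cdot9^q\,n\le K\,27^{qT},
\end{equation}
so that $T\ge1$, and put $h_t:=27^{t-T}$. In stage $t$, say that $v$ is \emph{in range} of $u$ if $\|\xi_u-\xi_v\|_\infty\le3h_t$. \textbf{Label range descent} (LRD) runs as follows.

\begin{itemize}
\item In stage $0$, each point takes as friends the other points in range, or any $K$ of them if there are more.
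\item Each stage $t=1,\dots,T$ consists of eight simultaneous rounds. In a round, the candidates of $u$ are its friends, and those friends of friends, other than $u$, which are in range. It keeps its $K$ favorites, or all of them if there are fewer.
\end{itemize}
Ranges increase with $t$, so friends remain in range. A point stores only its label and its current list. The algorithm does not need to know $D$.

\subsection{LRD succeeds with $O(\log\log n)$ friends}
\begin{thm}[Label range descent]\label{t:label}
There is an absolute constant $C_0$ with the following property. Suppose
\[
k\ge C_0(q+\log\log n),\qquad 2\cdot243^q\,Dk\le K<n.
\]
Then LRD halts after at most $(3/q)\log n$ rounds, each of $O(nK^2)$ work. Any given $(D,k)$-tame point is $k$-correct at the end, with probability at least $1-e^{-k/200}$.
\end{thm}

\textbf{Remark: } With lists this short we cannot exclude local accidents by a union bound. We show instead that an accident affects a larger scale only in combination with a second, distant one. This kind of multiscale argument is due to G\'acs \cite{gac}; see also the ``islands of errors'' in \cite{dur}.

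\subsubsection{Good cells and safe points}
Fix a $(D,k)$-tame point $x$. The minimality of $T$ in \eqref{e:T} gives $n>K27^{qT}/(2\cdot243^q)\ge k27^{qT}$. In particular $8T\le(3/q)\log n$. For $0\le t\le T$ put
\[
m_t:=k\,27^{q(T-t)}\le n,\qquad B_t:=B_x(m_t).
\]
We say that a point lies in a region of the cube when its label does.

Divide the cube into half-open \emph{cells of level $t$}, of side $h_t$ and volume $k/m_t$. The distance between two cells of the same level is the $\ell_\infty$ distance between their integer grid coordinates. For a cell $Q$, let $Q^{[j]}$ be the union of the cells of its level within distance $j$ of it. If $Q$ has level $t$, then in stage $t$ any two points in $Q^{[1]}$ are in range of each other, and all points in range of them lie in $Q^{[4]}$.

\begin{defn}
We define two notions together, by recursion on $t$. A point $v$ is \emph{$t$-safe} if, for each $s<t$, no bad cell of level $s$ is within distance $8$ of the cell of level $s$ containing $v$. A cell $Q$ of level $t$ is \emph{bad} if one of the following holds, and \emph{good} otherwise.
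\begin{enumerate}
\item[(B1)] For $t=0$: at least $K$ points lie in $Q^{[4]}$. For $t\ge1$: there is $u\in B_{t-1}$ lying in $Q^{[1]}$ such that at least $K$ points of $B_u(Dm_{t-1})$ lie in $Q^{[4]}$.
\item[(B2)] No $t$-safe point of $B_t$ lies in $Q$.
\item[(B3)] $t\ge1$, and $Q^{[1]}$ contains two bad cells of level $t-1$ at distance at least $9$.
\end{enumerate}
\end{defn}

Every point is $0$-safe. With $x$ and the rankings fixed, these notions depend only on the labels.

\subsubsection{Introductions go around bad cells}
\begin{lem}\label{l:detour}
Let $u,v\in B_t$ be distinct and $t$-safe. Suppose $u$ lies in a good cell $Q$ of level $t$, and $v$ lies in $Q^{[1]}$. Then $v\in F(u)$ at the end of stage $t$.
\end{lem}

\begin{proof}
For $t=0$, fewer than $K$ points are in range of $u$, and $v$ is one of them.

Let $t\ge1$, and assume the lemma for $t-1$. View $Q^{[1]}$ as a box of cells of level $t-1$, with between $27$ and $81$ cells on each side. Let $H$ be the smallest box containing its bad cells; it may be empty. Since (B3) fails, $H$ has at most $9$ cells on each side. Each cell of $H$ is thus within distance $8$ of a bad cell. As $u$ and $v$ are $t$-safe, they lie outside $H$.

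A \emph{layer} is the set of cells of the box $Q^{[1]}$ on which one coordinate has a given value. Every cell outside $H$ belongs to a layer missing $H$, and each coordinate direction has such a layer. Layers in different directions meet. Within a layer, any two cells are joined by at most $80$ steps of distance $1$. Since $q\ge2$, at most three layers are needed to join the cell of $u$ to that of $v$. This gives a path of distinct good cells with at most $240$ steps.

In each interior cell of the path choose a $(t-1)$-safe point of $B_{t-1}$, as we may because (B2) fails there. We obtain distinct $(t-1)$-safe points
\[
u=z_0,z_1,\dots,z_p=v,\qquad 1\le p\le240,
\]
which belong to $B_{t-1}$ and lie in $Q^{[1]}$. By induction, $z_{i+1}\in F(z_i)$ at the start of stage $t$.

During stage $t$ these points are in range of one another. By tameness they all belong to $B_{z_i}(Dm_{t-1})$, for each $i$. Since (B1) fails for $Q$, fewer than $K$ candidates of $z_i$ belong to that ball. Hence $z_i$ selects $z_j$ whenever $z_j$ is a candidate. By induction on $a$, after $a$ rounds of the stage we have $z_j\in F(z_i)$ whenever $0<j-i\le2^a$. Take $a=8$.
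\end{proof}

\subsubsection{Bad cells are rare}
Put
\[
\varepsilon:=e^{-k/54},\qquad\eta:=e^{-k/100},\qquad W:=e\,(2T+1+81^qk).
\]
Since $\log W=O(q+\log\log n+\log k)$, we can choose $C_0$ so that $4W^6\le e^{k/200}$. This implies
\begin{equation}\label{e:close}
(W+2)\varepsilon+2W^6\eta^2\le\eta.
\end{equation}

Events in disjoint cells are not independent, and we shall also have to condition on some labels. The next lemma is stated so as to allow for both. A \emph{pinning} $P$ fixes the labels of $|P|$ points. Under $\Pr_P$ the other labels are independent and uniform. A \emph{defect} at a cell $Q$ is an event of one of two forms, in which $A\subseteq S$ and $R\subseteq Q$ are nonrandom:
\begin{enumerate}
\item[(D1)] at least $K$ points of $A$ lie in $Q^{[4]}$, where $|A|\vol(Q^{[4]})\le K/2$;
\item[(D2)] no point of $A$ lies in $R$, where $|A|\vol(R)\ge k/27$.
\end{enumerate}

\begin{lem}\label{l:rare}
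Let $Q_1,\dots,Q_{a+\ell}$ be cells, of any levels, such that the sets $Q_i^{[4]}$ are pairwise disjoint. Specify a defect at each of the last $\ell$ cells. Let $P$ be a pinning which, for each $i\le a$, places at most $2(T-t_i)+1$ points in $Q_i^{[4]}$, where $t_i$ is the level of $Q_i$. Then
\[
\Pr\nolimits_P[\,Q_1,\dots,Q_a\text{ are bad, and all $\ell$ defects occur}\,]\le e^{|P|}\eta^a\varepsilon^\ell.
\]
\end{lem}

\begin{proof}
We use induction on $\sum_{i\le a}3^{t_i}$, for all $\ell$ and $P$ at once.

Suppose $a=0$. Keep only the defects of the more frequent form, and let $j\ge\ell/2$ be their number. For form (D1), with sets $A_i$, count the points $z$ such that $z\in A_i$ and $\xi_z\in Q_i^{[4]}$ for some $i$. If all these defects occur, disjointness makes the count at least $jK$. Pinned points contribute at most $|P|$. The others contribute independent indicators of total mean at most $jK/2$. The exponential Markov inequality bounds the probability by
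\[
\exp\big(-jK+|P|+(e-1)jK/2\big)\le e^{|P|-jK/8}\le e^{|P|}\varepsilon^\ell.
\]
For form (D2), with regions $R_i$, each point $z$ must avoid a set of volume $v_z=\sum_{i:z\in A_i}\vol(R_i)\le1$. Also $\sum_zv_z\ge jk/27$. The probability is at most
\[
\prod_{z\text{ not pinned}}(1-v_z)\le e^{|P|-jk/27}\le e^{|P|}\varepsilon^\ell.
\]

Now suppose $a\ge1$. Write $Q=Q_a$, $t=t_a$, and $X=e^{|P|}\eta^{a-1}\varepsilon^\ell$. For each way in which $Q$ can be bad, we bound the probability that it occurs together with the requirements on the other cells.

We shall pin further points as follows. Let $A\subseteq S$ and $R\subseteq Q^{[4]}$ satisfy $|A|\vol(R)\le81^qk$, and let $(E_v)_{v\in A}$ be events. At most $2T+1$ pinned points lie in $R$. Summing over $v$, and conditioning on $\xi_v$ when $v$ is not pinned, gives
\begin{equation}\label{e:pin}
\Pr\nolimits_P[\,\xi_v\in R\text{ and }E_v,\text{ for some }v\in A\,]\le\frac We\,\sup_{v,P'}\Pr\nolimits_{P'}[E_v].
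\end{equation}
Here $P'$ places $v$ in $R$, and is either $P$ or $P$ with $v$ added. One more pin multiplies the inductive bound by $e$, so each use of \eqref{e:pin} costs a factor of at most $W$. We use it at most twice. The new pins lie in $Q^{[4]}$, so the hypothesis on pins still holds for $Q_1,\dots,Q_{a-1}$. It also holds for any cell $Q'$ of level below $t$ with $Q'^{[4]}\subseteq Q^{[4]}$.

\emph{Case (B1).} For $t=0$ this is a defect (D1) at $Q$ with $A=S$, by \eqref{e:T}. For $t\ge1$, pin $u$; this is allowed because $m_{t-1}\vol(Q^{[1]})\le81^qk$. What remains is a defect (D1) at $Q$, since
\[
Dm_{t-1}\vol(Q^{[4]})\le243^qDk\le K/2.
\]
By induction, this case contributes at most $W\varepsilon X$.

\emph{Case (B2).} Slice $Q$ into $27$ equal slabs along the first coordinate, and consider the two outer slabs. The event that a given one contains no point of $B_t$ is a defect (D2) at $Q$. These two events contribute at most $2\varepsilon X$.

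If neither occurs, each outer slab contains a point of $B_t$ which is not $t$-safe; in particular $t\ge1$. Pin these two points. For each of them there is a bad cell, of some level $s<t$, within distance $8$ of its own cell of level $s$. Once the point is pinned, there are at most $17^qT\le W^2$ choices for this cell $Q'$. The set $Q'^{[4]}$ extends at most $12h_s\le12h_{t-1}$ beyond the slab, and the gap between the slabs is $25h_{t-1}$. So the two sets $Q'^{[4]}$ are disjoint and lie in $Q^{[4]}$. Replace $Q$ by the two bad cells. Induction applies because $2\cdot3^{t-1}<3^t$, and the contribution is at most $W^2\cdot W^4\eta^2X$.

\emph{Case (B3).} There are at most $81^{2q}\le W^2$ choices for the two cells $Q'$. Again the sets $Q'^{[4]}$ are disjoint and lie in $Q^{[4]}$. By induction, this case contributes at most $W^2\eta^2X$.

By \eqref{e:close}, the contributions sum to at most $\eta X$.
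\end{proof}

\begin{proof}[Proof of Theorem \ref{t:label}]
The number of rounds was bounded above, and a point has at most $K+K^2$ candidates in a round. Let $y\in B_T=B_x(k)$, and pin its label. For $y$ to be $(T+1)$-safe, at most $17^q(T+1)$ specified cells must be good. By Lemma \ref{l:rare}, each is bad with probability at most $e\eta$. So all points of $B_T$ are $(T+1)$-safe, except with probability
\[
k\,17^q(T+1)\,e\eta\le W^2\eta\le e^{-k/200}.
\]
In that case they are $T$-safe, and the single cell of level $T$ is good. Lemma \ref{l:detour}, with $t=T$ and $u=x$, shows that $x$ is $k$-correct.
\end{proof}

\subsubsection{Work estimates}
\begin{cor}[LRD work and rounds]\label{c:label}
There is an absolute constant $C_1$ such that the following hold for every $(D,k_0)$-tame system and $K<n$.
\begin{enumerate}
\item[(a)] If $K\ge C_1D(k_0+\log\log n)$, then LRD with $q=2$ takes $O(nK^2\log n)$ work. The expected fraction of points which are not $k_0$-correct is at most $1/\log n$.
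\item[(b)] If $K\ge C_1(D+k_0+\log\log n)^3$, then LRD with $q=\lfloor\frac13\log_{243}K\rfloor$ takes at most $100\log_Kn$ rounds. The same fraction is at most $\exp(-K^{1/3}/200)$.
\end{enumerate}
\end{cor}

\begin{proof}
For (a), apply Theorem \ref{t:label} with $k=\lfloor K/(2\cdot243^2D)\rfloor$. For large $C_1$, this is at least each of $k_0$, $200\log\log n$, and $C_0(2+\log\log n)$.

For (b), take $k=\lceil K^{1/3}\rceil$. For large $C_1$ we have $q\ge2$, $k\ge k_0$, $k\ge C_0(q+\log\log n)$, and $2\cdot243^qDk\le4DK^{2/3}\le K$. Finally $q\ge\frac16\log_{243}K$, and $18\log243<100$.
\end{proof}

\section{Optimal Work with Lists of Varying Length}\label{s:staged}

\subsection{Staged descent}
In 2NRQ only the mean degree is bounded. Here we too allow degrees to vary. Every point keeps one friend, its \emph{contact}, and only the members of a growing sample keep lists.

Assume the system is $(D,k)$-tame, with $D$ and $k$ known, $D$ a power of two, and $48\log n\le k\le n$. Put $b:=4D^4$ and $M:=b^2k$. Let $T$ be the largest integer with $kb^T\le n$. For $0\le t\le T$, let $S_t$ contain each point with probability $\theta_t:=b^{t-T}$, all choices being independent. Thus $S_T=S$.

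In stage $0$, by exhaustive search, each $u\in S$ takes its favorite in $S_0$ as its contact $p_0(u)$, and each $w\in S_0$ lists its $M$ favorites in $S_0$ as $L_0(w)$. A point may be its own contact or appear on its own list. When there are fewer points than requested, all are taken. Stage $t\ge1$ has two steps.
\begin{enumerate}
\item Each $w\in S_{t-1}\cup S_t$ lets $L_t(w)$ consist of its $M$ favorites in
\[
\{v\in S_t:\ p_{t-1}(v)\in L_{t-1}(p_{t-1}(w))\}.
\]
\item Each $u\in S$ consults $w=p_{t-1}(u)$. Let $J$ be the least power of two exceeding the number of entries of $L_t(w)$ which $w$ prefers to $u$. The point $u$ reads the $8D^2J$ entries that $w$ ranks best, and takes its own favorite among them as $p_t(u)$.
\end{enumerate}
The algorithm aborts if some point has no contact to choose. Otherwise it returns the lists $L_T(w)$.

Lists are not fully sorted. Repeated selection finds the entries in positions $1,2,4,\dots$, and the sets of entries preceding them, with $O(M)$ work per list. Step (2) then costs $O(D^2J)$.

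Step (1) is essentially that of Tschopp and Diggavi \cite{tsc}. The saving comes from step (2), where a point usually reads only a short part of a list. Hildrum et al.\ \cite{hil} used a search of adaptive width for a similar purpose in metrics of bounded expansion.

\subsection{Staged descent takes $O(n\log n)$ work}
\begin{thm}[Staged descent]\label{t:staged}
With probability at least $1-n^{-3}$, staged descent returns lists with $B_w(k)\subseteq L_T(w)$ for every $w\in S$. It has $O(\log n)$ stages, and its expected work is $O(D^{16}nk)$.
\end{thm}

\textbf{Remark: } The lists of all stages have $O(nM)$ entries in expectation. For fixed $D$ and $k=O(\log n)$, the number of friends, averaged over points and stages, is therefore bounded. The final lists have logarithmic length.

\begin{proof}
Put $m_t:=k/\theta_t\le n$. Let $G_t$ be the event that, for all $j\le t$, all $u$, and all integers $m\ge m_j$,
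\[
|B_u(m)\cap S_j|\le2m\theta_j,\qquad\text{and}\qquad|B_u(m)\cap S_j|\ge m\theta_j/2\ \text{ if }m\le n.
\]
It is enough to check $m\le n$. By \eqref{e:chernoff}, $G_T$ fails with probability at most $2(T+1)n^2e^{-k/8}\le n^{-3}$. We show by induction that, on $G_t$:
\begin{enumerate}
\item[(i)] each list $L_t(w)$ consists of the $M$ favorites of $w$ in $S_t$;
\item[(ii)] $p_t(u)\in B_u(Dm_t)$ for every $u$.
\end{enumerate}
Both are immediate for $t=0$, and (i) for $t=T$ gives the first assertion. Let $t\ge1$ and write $p=p_{t-1}$.

\emph{The lists.} Put $m=2M/\theta_t=2bm_{t-1}$. Each of the $M$ favorites $v$ of $w$ in $S_t$ belongs to $B_w(m)$. Lemma \ref{l:chain}, applied to the chain $p(w),w,v,p(v)$, gives $p(v)\in B_{p(w)}(D^4m)$. That ball holds at most $2D^4m\theta_{t-1}=M$ points of $S_{t-1}$. So $p(v)\in L_{t-1}(p(w))$, and $v$ is a candidate in step (1). This proves (i).

Also $L_{t-1}(p(w))\subseteq B_{p(w)}(bm)$. For any candidate $v$, the chain $w,p(w),p(v),v$ therefore gives $v\in B_w(D^4bm)$. So there are at most $2D^4bm\theta_t=b^4k$ candidates.

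\emph{The contacts.} Fix $u$, and put $w=p(u)$ and $s=r_w(u)$. By (ii) for $t-1$ and tameness, $s<D^2m_{t-1}$. Hence $4D^2s\theta_t<M$. Call $S_t$ \emph{typical} for $u$ if
\[
|B_w(s)\cap S_t|\ge s\theta_t/2,\qquad|B_w(2D^2s)\cap S_t|\le4D^2s\theta_t,\qquad B_u(s)\cap S_t\ne\varnothing.
\]
Suppose $s\ge k$ and $S_t$ is typical. By (i), the list $L_t(w)$ contains $B_w(2D^2s)\cap S_t$. Then $J>s\theta_t/2$, so $u$ reads all of that set. Since $u\in B_w(2s)$, tameness gives $w\in B_u(2Ds)$, and then $B_u(2Ds)\subseteq B_w(2D^2s)$. Thus $p_t(u)$ is the true favorite of $u$ in $S_t$.

In every case $u$ reads the favorite of $w$ in $S_t$. Let $f(w)$ be one plus its rank under $r_w$, with $f(w)=n$ if $S_t$ is empty, and define $f(u)$ likewise. Tameness at $w$ gives
\begin{equation}\label{e:fallback}
r_u(p_t(u))<D\max\{s+1,\,f(w),\,k\}.
\end{equation}
On $G_t$ we have $f(u),f(w)\le m_t$. If $s\ge m_t$, then $S_t$ is typical and $p_t(u)\in B_u(m_t)$. If $s<m_t$, use \eqref{e:fallback}. This proves (ii).

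\emph{The work.} The preceding two paragraphs show that, on $G_t$,
\[
r_u(p_t(u))\le f(u)+D\big(f(w)+k+2s\,\mathbf 1[s\ge k\text{ and $S_t$ is not typical}]\big).
\]
Condition on $S_0,\dots,S_{t-1}$, which determine $G_{t-1}$, $w$, and $s$. Then $f(u)$ and $f(w)$ have means at most $1/\theta_t$. By \eqref{e:chernoff}, $S_t$ fails to be typical with probability at most $3e^{-s\theta_t/8}$. Since $6se^{-s\theta_t/8}\le18/\theta_t$, we obtain
\begin{equation}\label{e:meanrank}
\E\big[\mathbf 1_{G_t}\,r_u(p_t(u))\big]\le20D\,(k+1/\theta_t).
\end{equation}
This also holds for $t=0$.

In stage $t+1$, with $w=p_t(u)$ and $s=r_w(u)$, we have $s<D(r_u(w)+1+k)$ and $J\le1+2|B_w(s)\cap S_{t+1}|$. The sample $S_{t+1}$ is independent of the earlier ones. By \eqref{e:meanrank}, the expected cost of step (2) for $u$, on $G_t$, is $O(D^4(b+k\theta_{t+1}))$. As $T\le k$, the sum over $u$ and $t$ is $O(D^8nk)$.

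On $G_T$ we have $\sum_t|S_t|=O(n)$ and $|S_0|\le2bk$. So step (1) costs $O(nb^4k)$ in all, and stage $0$ costs $O(nbk)$. No stage ever costs more than $O(n^2)$, so the failure of $G_T$ adds $O(1)$ to the expected work.
\end{proof}

\subsection{No algorithm takes less}
The usual counting argument shows that the order $n\log n$ cannot be improved.

\begin{prop}\label{p:lower}
Fix $D$, and let $2\le k=O(\log n)$. Present any $(D,k)$-tame system with its points named in uniformly random order. An algorithm which finds the nearest neighbor of every point, with probability at least $1/2$, has expected work $\Omega(n\log n)$.
\end{prop}

\begin{proof}
The $1$-nearest neighbor digraph has at most $n/2$ components. By Lemma \ref{l:chain}, each vertex is adjacent to fewer than $Dk$ others. Choosing the image of one vertex per component, and extending along spanning trees, shows that there are at most $n^{n/2}(Dk)^n$ automorphisms. So the correct output is uniform among $N\ge n!\,n^{-n/2}(Dk)^{-n}$ digraphs, where $\log N\ge(1/2-o(1))n\log n$. The probability of giving it after at most $\log_2N-2$ comparisons is at most $1/4$. Hence more comparisons than this are made with probability at least $1/4$.
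\end{proof}

\section{The Homogeneous Poisson Process on the Torus}\label{s:torus}

We can now return to the setting of \cite{bar}.

\begin{cor}[Poisson process on the torus in $d$ dimensions]
There is an absolute constant $C_2$ with the following property. Fix $d$ and $j$. Take a homogeneous Poisson process on the $d$-dimensional $\ell_\infty$ torus, conditioned to have $n$ points, where $n$ is large, and let $K<n$.
\begin{enumerate}
\item[(a)] If $K\ge C_22^d\log n$ is even, then $\lfloor\log_2n\rfloor$ rounds of ring NND yield the exact $j$-nearest neighbor graph, with probability $1-O(1/n)$.
\item[(b)] If $K\ge C_22^d\log\log n$, then LRD with $q=2$ finds the exact $j$ nearest neighbors of all but an expected fraction $O(1/\log n)$ of the points, with $O(nK^2\log n)$ work.
\item[(c)] Staged descent yields the exact $j$-nearest neighbor graph with probability $1-O(n^{-3})$, and with expected work $O(n\log n)$.
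\end{enumerate}
\end{cor}

\begin{proof}
Use Lemma \ref{l:torus} and take $D=2^{d+3}$. For $k=\lceil48\log n\rceil$, the system is $(D,k)$-tame except with probability $O(n^{-11})$. Theorems \ref{t:ring} and \ref{t:staged} give (a) and (c); on the exceptional event the work of staged descent is still $O(n^2\log n)$. For (b), take $k$ to be a large constant multiple of $\log\log n$. A given point is then $(D,k)$-tame except with probability $O(1/\log n)$, and Theorem \ref{t:label} asks nothing of the other points.
\end{proof}

\section{Conclusions and Future Work}

Bounded disorder is enough for FOF to find exact neighbors in $O(\log n)$ rounds, provided the initial lists are suitably correlated. For the usual update on a ring, the necessary list length has order $\log n$. A range query on random labels lowers it to $O(\log\log n)$.

These results have limits. They say nothing about NND started from independent lists, so the conjecture of \cite{bar} is not settled; Corollary \ref{c:label}(b) attains its order $\log_Kn$ for LRD only. The $O(n\log n)$ bound under bounded disorder is proved for staged descent, not for NND. The lists are longer than the number of neighbors we certify, by a factor depending on $D$, and the constants are too large to guide practice.

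We do not know whether $\log\log n$ is the true threshold for LRD. It enters the proof because a point must stay clear of bad cells at each of about $\log n$ scales. It would also be interesting to know whether the range restriction can be dropped, so that the usual update, started from random labels in a square, succeeds with $K=o(\log n)$.

\end{document}
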